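# Sinkhorn Value Iteration Plays a Game, and with Small Steps Finds the Exact Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what Sinkhorn Value Iteration (SVI), an algorithm for optimal transport distances and bisimulation metrics between Markov chains, computes when its step size is held fixed. Its known guarantee requires the step to shrink with the target accuracy, and experiments suggest that a fixed step leaves the iterates circling at some distance from the solution. We show that the limiting two-cycles are Nash equilibria of a game between the two projection steps, and that this game has two very different regimes. Below an explicit threshold that does not depend on the accuracy, the value functions have no bias at all: their average converges to the exact distance at rate $1/K$, compared with the known $1/\sqrt K$. For all sufficiently small steps the iterates also converge to a two-cycle, whose two value functions have the exact distance as their midpoint. On the other hand, every step size is too large for some chains. For any fixed step size and discount factor, the cycles can encode the equilibria of an arbitrary symmetric game, so that finding one is PPAD-hard, and there are chains on which almost no initialization converges to a two-cycle.

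## 1 Introduction

Many algorithms for optimal transport save work by never enforcing both marginal constraints at once. They alternate between the two while changing the kernel that is being scaled. Since the constraints are then chasing a moving target, the usual analysis makes the changes vanishingly small, at the price of a slow convergence rate.

Sinkhorn Value Iteration, due to Calo et al. (2024), applies this principle to Markov chains. Those authors identified bisimulation metrics with optimal transport distances, expressed them through a linear program over occupancy couplings, and solved the program by alternating regularized projections. With effective horizon $H$, they proved that $\widetilde O(H^5/\varepsilon^2)$ iterations give accuracy $\varepsilon$, using a step size proportional to $\varepsilon$. In their experiments the error levels off when the step is fixed, which they informally attribute to the iterates entering a cycle (their Appendix F.1). For static transport, a corresponding bias is a theorem: Chizat (2024) shows that linearly annealed Sinkhorn solves a convex relaxation in place of the original problem.

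In this paper we ask what the cycle of SVI is, and what it knows about the distance. No static relaxation answers this question, because the two projection steps use different value functions and therefore face different costs. We find that they play a two-player game, with the following consequences.

- **Small fixed steps are exact.** Below an explicit threshold, $O(1/\varepsilon)$ iterations yield both the distance and an $\varepsilon$-optimal coupling (Theorem 1).
- **The cycle is centered at the distance.** On every instance, degenerate or not, sufficiently small steps lead to a two-cycle whose midpoint is exact (Theorem 2).
- **In general the game is arbitrary.** At any fixed step size, finding a cycle is PPAD-hard (Theorem 3), and the iterates need not approach one (Theorem 4).

Appendix A discusses related work and the sources of our techniques.

**Notations.** We write $\langle\cdot,\cdot\rangle$ for scalar products, $\mathrm{KL}$ for relative entropy and $y^+$ for the positive part of $y$. Products, exponentials and inequalities of arrays are entrywise.

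## 2 Preliminaries

### 2.1 Optimal transport between Markov chains

Consider transition kernels $P_{\mathcal X},P_{\mathcal Y}$ on finite sets $\mathcal X,\mathcal Y$, a ground cost $c:\mathcal X\times\mathcal Y\to[0,1]$ and a discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$.

For a state pair $s=xy$, put $p_s=P_{\mathcal X}(\cdot|x)$ and $q_s=P_{\mathcal Y}(\cdot|y)$. A *plan* $\pi$ assigns to each $s$ a probability matrix $\pi_s$ with rows $i\in\operatorname{supp}p_s$ and columns $j\in\operatorname{supp}q_s$. Each entry $ij$ is itself a state pair. A plan is *row-exact* if its row marginals are the $p_s$, *column-exact* if its column marginals are the $q_s$, and *valid* if it is both. Valid plans are also known as transition couplings. We drop the index $s$ when no confusion can arise.

The optimal transport distance is the unique solution of

$$V^*(s)=c(s)+\gamma\min_{\sigma\text{ valid}}\langle\sigma_s,V^*\rangle \tag{1}$$

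(Moulos, 2021). It is a bisimulation metric when $c$ is a suitably scaled difference of labels (Calo et al., 2024). The value $V^\sigma$ of a plan solves $V^\sigma(s)=c(s)+\gamma\langle\sigma_s,V^\sigma\rangle$. We often use the standard comparison principle: if $U(s)\le c(s)+\gamma\langle\sigma_s,U\rangle+\varepsilon$ for all $s$, then $U\le V^\sigma+H\varepsilon$, and likewise for lower bounds.

### 2.2 Sinkhorn Value Iteration

Fix a step size $\eta>0$. Unless stated otherwise, SVI starts at $\pi_{1,s}=p_s\otimes q_s$. For odd $k$ it takes the *row step*

$$\pi_{k+1,s}(ij)=\pi_{k,s}(ij)\,e^{\eta(f_{k,s}(i)-\gamma U_k(ij))},\qquad U_k(s)=c(s)+\langle p_s,f_{k,s}\rangle, \tag{2}$$

where $f_k$ is chosen to make $\pi_{k+1}$ row-exact. For even $k$ it takes the analogous *column step*, with $g_{k,s}(j)$ and $q_s$ in place of $f_{k,s}(i)$ and $p_s$. This is the algorithm analyzed by Calo et al. (2024), whose Bellman–Sinkhorn equation is solved by $c(s)+f_{k,s}(i)$.

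By the Gibbs variational formula, the row step is characterized by

$$U_k(s)=c(s)+\min_{\sigma\text{ row-exact}}\Big\{\gamma\langle\sigma_s,U_k\rangle+\tfrac1\eta\mathrm{KL}(\sigma_s\|\pi_{k,s})\Big\}, \tag{3}$$

with minimizer $\pi_{k+1}$. The right-hand side is a $\gamma$-contraction in $U_k$. Thus the step is well defined at every plan without a zero row, and it is analytic there by the implicit function theorem. If $p'_s$ denotes the row marginal of $\pi_{k,s}$, then (3) gives

$$c(s)+\tfrac1\eta\mathrm{KL}(p_s\|p_s')\le U_k(s)\le H\Big(1+\tfrac1\eta\max_{s'}\mathrm{KL}(p_{s'}\|p'_{s'})\Big). \tag{4}$$

Finally, let $\overline U_K=\frac1K\sum_{k=1}^K U_k$. Summing the logarithms of the updates shows that every valid $\sigma$ satisfies

$$\Big\langle\sigma_s,\log\frac{\pi_{K+1,s}}{\pi_{1,s}}\Big\rangle=\eta K\Big(\overline U_K(s)-c(s)-\gamma\langle\sigma_s,\overline U_K\rangle\Big). \tag{5}$$

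## 3 Cycles as equilibria

A *cycle* consists of a row-exact plan $\pi^X$, a column-exact plan $\pi^Y$ and potentials $f,g$ with the following property. Set

$$U^X(s)=c(s)+\langle p_s,f_s\rangle,\qquad U^Y(s)=c(s)+\langle q_s,g_s\rangle,\qquad C^X=\gamma U^X,\qquad C^Y=\gamma U^Y.$$

Then, at every state pair,

$$\begin{aligned}\pi^X(ij)&=\pi^Y(ij)\,e^{\eta(f(i)-C^X(ij))},\\ f(i)+g(j)&\le C^X(ij)+C^Y(ij),\quad\text{with equality if }\pi^X(ij)>0.\end{aligned} \tag{6}$$

We call entries of positive mass *charged*, and we call $U^{\rm mid}=(U^X+U^Y)/2$ the *center* of the cycle.

The equalities in (6) say that the two steps exchange $\pi^X$ and $\pi^Y$. The inequality says that uncharged entries would not grow if given a little mass. The next lemma, proved in Appendix B.1, shows that this definition captures all possible limits of period two.

**Lemma 1.** *The following hold for every $\eta>0$.*

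1. *Every cycle satisfies $U^X,U^Y\ge c$ and $U^{\rm mid}\le V^*$.*
2. *If $\pi_1$ is any positive column-exact plan and the odd iterates converge, then the odd and even iterates converge to the two plans of a cycle.*
3. *A cycle exists.*

Equation (3) gives cycles a strategic meaning. One player chooses a row-exact plan and pays, along the trajectory that this plan generates, the ground cost plus a penalty for deviating from the other player's plan. The other player does the same with a column-exact plan. SVI alternates their best responses, and every cycle is a Nash equilibrium.

In static transport the costs $C^X=C^Y=C$ are given, and the game hides a convex program. Indeed, (6) is then the optimality condition for

$$\min\ \langle p,e^{-\eta f/2}\rangle+\langle q,e^{-\eta g/2}\rangle\quad\text{subject to}\quad f(i)+g(j)\le2C(ij),$$

with multiplier proportional to $\pi^Xe^{-\eta f/2}=\pi^Ye^{-\eta g/2}$. This is the dual of the logarithmic entropy-transport problem of Liero et al. (2018). Section 5 shows that no comparably tractable description can be expected for Markov chains.

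## 4 Small step sizes

### 4.1 Exactness

Let $\alpha$ be the smallest positive transition probability, and let $d$ be the largest number of successors of a state. Let $\Delta$ be the smallest positive value of $p_s(A)+q_s(B)-1$ over all pairs $s$ and sets $A,B$. Define

$$\eta_0=\min\Big\{\frac{\alpha^2}{450H^2},\ \frac{\alpha\Delta}{8H}\Big\}.$$

**Theorem 1.** *Let $\eta\le\eta_0$. For every $K\ge1$,*

$$V^*-\frac{H\log2}{\eta K}\le\overline U_K\le V^*+\frac{H\log d}{\eta K}.$$

*Moreover, there is a valid plan $\sigma\le2\pi_{K+1}$, and every such plan satisfies*

$$V^\sigma\le V^*+\frac{H\log(2d)}{\eta K}.$$

The proof is in Appendix B. The plan $\sigma$ is obtained from the last iterate by one maximum-flow computation per state pair. If all transition probabilities are multiples of $1/D$, then $\alpha,\Delta\ge1/D$. In that case $\eta=1/(450D^2H^2)$ gives accuracy $\varepsilon$ after $450D^2H^3\log(2d)/\varepsilon$ iterations. For simple random walks on grids, $D$ and $d$ are constants.

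The main difficulty is to keep the marginal errors small at every state pair and at all times, while the costs keep changing. Once these errors are below $\Delta/2$, twice the iterate dominates a valid plan. Infeasibility then contributes only a bounded term to (5), however long the algorithm runs.

The next result, proved in Appendix B.4, shows that a threshold is needed and that exactness does not come from convergence of the plans.

**Proposition 1.** *For each $\Delta\in(0,1/3]$ there are three-state chains with this value of $\Delta$ and with $\alpha\ge1/3$, on which $(\pi_k)$ does not converge for any $\eta>0$. If $\eta>3\Delta/(\gamma H)$, then $\limsup_K\overline U_K(s)<V^*(s)$ at the initial pair.*

For $\Delta\le1/(200H)$ these chains have $\eta_0\ge\Delta/(24H)$. On this family, our threshold is therefore sharp within a factor $72/\gamma$.

### 4.2 Convergence to a cycle

For smaller steps, averaging two consecutive value functions is enough.

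**Theorem 2.** *For every instance there is $\eta_1>0$ such that, whenever $\eta\le\eta_1$, the odd and even iterates converge to the two plans of a cycle, and*

$$\frac{U_k+U_{k+1}}2\longrightarrow V^*.$$

*The convergence is geometric if $p_s(A)\ne q_s(B)$ for all $s$ and all nonempty proper subsets $A,B$ of the respective supports.*

The proof is in Appendix C. Most of it deals with degenerate instances, where the optimal couplings split into blocks that exchange very little mass. There is no spectral gap between such blocks. We use instead a norm that decreases in proportion to the change in the exchanged mass.

## 5 Every step size is large for some chains

We now fix $\eta$ first and choose the chains afterwards.

**Theorem 3.** *Fix rational $\eta>0$ and $\gamma\in(0,1)$. From any symmetric two-player game with rational payoffs, one can construct in polynomial time two chains and a cost in $[0,1]$ such that the center of every cycle yields a symmetric Nash equilibrium of the game. Given an instance and an integer $b$ in unary, it is PPAD-hard to compute the center of some cycle within $2^{-b}$.*

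**Theorem 4.** *For every $\eta>0$ and $\gamma\in(0,1)$, there are two chains and a cost in $[0,1]$ such that the odd iterates of SVI fail to converge for Lebesgue-almost every positive column-exact initialization.*

Both results come from one construction, given in Appendix D. The true Bellman operator is monotone and contracting, but its counterpart for cycles need be neither. We build a state pair at which raising the values of certain successors lowers the center, by an arbitrarily large factor. A network of these inverting amplifiers expresses the equilibrium conditions of any symmetric game, and a long odd ring of them is unstable.

## 6 Discussion

**Reading off the distance.** Calo et al. (2024) round a plan and then evaluate it. Our results show that the quantities $U_k$, which SVI computes anyway, can be asymptotically exact while the plans keep oscillating. The distance is computable in polynomial time by other means (Chen et al., 2012), and we do not claim the fastest method for it. The cycles of SVI are thus harder to find than the distance it is meant to approximate, unless PPAD is contained in P.

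**Inexact projections.** Theorem 1 survives if each step uses the preceding value function in the exponent of (2), starting from $U_0=0$. No fixed point then has to be solved. The induction in Appendix B.3 still gives $U_k\le2+2\gamma H=2H$, and the bracket in (5) gains a term $\gamma\langle\sigma_s,U_K\rangle/K$. The error bounds grow by at most $2H^2/K$.

**Limitations of the theory.** The threshold $\eta_1$ is not explicit, and we do not know whether it can be taken equal to $\eta_0$. The constructions of Section 5 use general ground costs. Theorem 4 does not cover the product initialization itself, and it does not exclude convergence to orbits of longer period.

## References

- G. P. Andrade, R. Frongillo, G. Piliouras. Learning in matrix games can be arbitrarily complex. arXiv:2103.03405, 2021.
- E. Anshelevich, D. Kempe, J. Kleinberg. Stability of load balancing algorithms in dynamic adversarial systems. *SIAM J. Comput.*, 2008.
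- M. Ballu, Q. Berthet. Mirror Sinkhorn: Fast online optimization on transport polytopes. *ICML*, 2023.
- A. Baradat, E. Ventre. Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution. arXiv:2207.02977, 2022.
- M. Bauer, E. Hartman, E. Klassen. The square root normal field distance and unbalanced optimal transport. *Appl. Math. Optim.*, 2022.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Bisimulation metrics are optimal transport distances, and can be computed efficiently. arXiv:2406.04056, 2024.
- S. Calo, A. Jonsson, G. Neu, L. Schwartz, J. Segovia-Aguas. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
- D. Chen, F. van Breugel, J. Worrell. On the complexity of computing probabilistic bisimilarity. *FoSSaCS*, 2012.
- X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 2009.
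- L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.
- S. Eckstein, G. Pammer. Computational methods for adapted optimal transport. *Ann. Appl. Probab.*, 2024.
- J. Hendrickx, J. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control*, 2013.
- J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.
- E. Kohlberg. Invariant half-lines of nonexpansive piecewise-linear transformations. *Math. Oper. Res.*, 1980.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. *COLT*, 2016.
- M. Liero, A. Mielke, G. Savaré. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.
- N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 2000.
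- D. Lipinski, M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.
- L. Lovász, M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. *FOCS*, 1990.
- R. May, W. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 1975.
- V. Moulos. Bicausal optimal transport for Markov chains via dynamic programming. *ISIT*, 2021.
- E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.
- G. Wang. Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization. arXiv:2607.00665, 2026.

## A Extended discussion of related work

### A.1 Sinkhorn methods

SVI adapts Mirror Sinkhorn (Ballu and Berthet, 2023). The original analyses of both methods bound regret and cumulative constraint violation, which gives rates of order $K^{-1/2}$ for linear objectives. The sample-based method of Calo et al. (2025) has the same order of convergence. Eckstein and Pammer (2024) analyze an adapted Sinkhorn algorithm with a finite horizon and fixed regularization.

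The closest study of nonvanishing steps is that of Chizat (2024), for static transport with one temperature update per pair of projections. He proves that the limiting plans solve an unbalanced problem. Theorem 1 is compatible with this, since it concerns the values and the valid plans dominated by the iterates. The static observation at the end of Section 3 is a symmetric counterpart of his result, and is closely related to the alternating algorithm for unbalanced transport of Bauer et al. (2022).

Baradat and Ventre (2022) describe the two limits of Sinkhorn's algorithm on infeasible problems. Wang (2026) describes its low-temperature dynamics, and Lipinski and Buze (2026) analyze annealing that preserves the potentials. In these works the cost is given in advance, whereas in SVI it is produced by the iterates.

### A.2 Techniques and game dynamics

Bounding discrepancies on all sets by a concave function goes back to Lovász and Simonovits (1990). Related invariants appear in adversarial load balancing (Anshelevich et al., 2008). Linial et al. (2000) use the fact that a sufficiently accurate scaling certifies exact feasibility. Appendix C draws on order-based Lyapunov functions for consensus (Hendrickx and Tsitsiklis, 2013) and on comparison with invariant half-lines (Kohlberg, 1980).

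Our cycles are analogous to the saturated rest points of population dynamics (Hofbauer and Sigmund, 1998), and our ring is inspired by cyclic competition (May and Leonard, 1975). The passage from instability to almost-everywhere avoidance follows the pattern of Lee et al. (2016). Learning dynamics in games are known to be very expressive (Andrade et al., 2021). Here the game arises inside an algorithm for a single linear program.

## B The proofs of Lemma 1, Theorem 1 and Proposition 1

### B.1 The proof of Lemma 1

The lower bounds in part 1 follow from (4). Integrating the inequality in (6) against an optimal valid $\sigma$ gives $U^{\rm mid}(s)\le c(s)+\gamma\langle\sigma_s,U^{\rm mid}\rangle$. Hence $U^{\rm mid}\le V^*$.

For part 2, the left side of (5) is at most $\max\log(1/\pi_1)$, so $\overline U_K$ is bounded above. If the limit of the odd iterates had a zero row, then by (4) some $U_k(s)$ would tend to infinity along odd $k$. This is impossible, since all $U_k$ are nonnegative. Thus the row step is continuous at the limit. It preserves the support, so the following column step is continuous too. The factor by which two steps multiply an entry therefore converges to $e^{\eta(f+g-C^X-C^Y)}$. Entries remain positive and bounded, so this factor is at most one, and it equals one on charged entries.

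For part 3, let $\Theta$ denote a row step followed by a column step. By Brouwer's theorem, the map $\pi\mapsto(1-\varepsilon)\Theta(\pi)+\varepsilon\,p\otimes q$ has a fixed point among column-exact plans $\pi\ge\varepsilon\,p\otimes q$. At this point $\Theta(\pi)\le\pi/(1-\varepsilon)$, so the inequality in (6) holds up to $O(\varepsilon)$. As in part 1, $U^X$ and $U^Y$ are then bounded, and (4) bounds the row sums away from zero. Any limit point as $\varepsilon\to0$ gives a cycle. ∎

### B.2 Constraint violations

We begin with an inequality that will be used twice. Let $m$ be a probability vector, let $\phi$ take values in $[0,1]$, and put $z=\langle m,\phi\rangle$. For $u$ uniform on $[0,1]$, the variable $M=m(\{\phi>u\})$ has mean $z$. The events $\{\phi(i)>u\}$ are nested, so their covariances are nonnegative. Therefore

$$\mathbb E[M(1-M)]=z(1-z)-\operatorname{Var}M\le z(1-z)-\sum_i m(i)^2\phi(i)(1-\phi(i)). \tag{7}$$

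For $\kappa\le1$, call two distributions $p,p'$ *$\kappa$-close* if, with $m=(p+p')/2$,

$$|p(A)-p'(A)|\le\kappa\,m(A)(1-m(A))\quad\text{for every set }A.$$

Their total variation distance is then at most $\kappa/4$. Singletons give $|p-p'|\le\kappa m$ and $p'\ge m/2$, so

$$\mathrm{KL}(p\|p')\le\sum_i\frac{(p(i)-p'(i))^2}{p'(i)}\le2\kappa^2. \tag{8}$$

The following lemma shows that a step preserves closeness with no loss.

**Lemma 2.** *Let $\pi$ be a positive matrix with column marginal $q$ and with row marginal $p'$ that is $\kappa$-close to $p$, where $p\ge\alpha$. Multiply its entries by arbitrary factors in $[e^{-\lambda},1]$, and rescale the rows to have marginal $p$. If $e^\lambda-1\le\kappa\alpha/6$, then the new column marginal $q'$ is $\kappa$-close to $q$.*

*Proof.* Fix a set $B$ of columns, and let $\phi(i)=\pi(B|i)$. Put

$$T=\sum_i p(i)\phi(i)(1-\phi(i)),\qquad m=\frac{p+p'}2,\qquad z=\langle m,\phi\rangle.$$

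Apply closeness to the level sets of $\phi$, and then use (7) and $m^2\ge\alpha p/4$. This gives

$$|\langle p-p',\phi\rangle|\le\kappa z(1-z)-\kappa\alpha T/4.$$

The update multiplies the odds of $B$ in each row by a factor in $[e^{-\lambda},e^\lambda]$. It thus changes $\phi(i)$ by at most $(e^\lambda-1)\phi(i)(1-\phi(i))$. Hence $q(B)=\langle p',\phi\rangle$ and $q'(B)=\langle p,\phi\rangle+t$ with $|t|\le\kappa\alpha T/6$.

The midpoint of $q(B)$ and $q'(B)$ is $z'=z+t/2$, and $z(1-z)\le z'(1-z')+|t|/2$. Consequently,

$$|q'(B)-q(B)|\le\kappa z'(1-z')+\tfrac32|t|-\kappa\alpha T/4\le\kappa z'(1-z').\qquad∎$$

**Lemma 3.** *Suppose that one marginal of $\pi_s$ is exact and the other has total variation error at most $\delta<\Delta$. Then some coupling of $p_s$ and $q_s$ is bounded above by $\pi_s/(1-\delta/\Delta)$.*

*Proof.* By max-flow min-cut, it suffices to show that $\pi_s(A\times B)\ge(1-\delta/\Delta)t$ whenever $t=p_s(A)+q_s(B)-1$ is positive. Inclusion–exclusion gives $\pi_s(A\times B)\ge t-\delta$, and $t\ge\Delta$ by definition. ∎

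### B.3 The proof of Theorem 1

Set $\kappa=15\eta H/\alpha$. The assumption $\eta\le\eta_0$ implies

$$\kappa\le1,\qquad2\kappa^2\le\eta,\qquad\kappa/4\le\Delta/2.$$

We claim that both marginals of every $\pi_{k,s}$ are $\kappa$-close to their targets. This holds for $k=1$. If it holds for $k$, then (4) and (8) give $0\le U_k\le2H$. Take $\lambda=2\eta H$, so that $e^\lambda-1\le\frac52\eta H=\kappa\alpha/6$. Lemma 2, or its transpose, now proves the claim for $k+1$.

By Lemma 3 there is a valid plan

$$\sigma\le\frac{\pi_{K+1}}{1-\kappa/(4\Delta)}\le2\pi_{K+1}. \tag{9}$$

For any valid plan $\sigma$, the left side of (5) equals

$$\mathrm{KL}(\sigma_s\|p_s\otimes q_s)-\mathrm{KL}(\sigma_s\|\pi_{K+1,s}).$$

The first term is a mutual information, so the difference is at most $\log d$. Choosing $\sigma$ optimal gives $\overline U_K\le V^*+H\log d/(\eta K)$.

If instead $\sigma\le2\pi_{K+1}$, the difference is at least $-\log2$. This gives $\overline U_K\ge V^\sigma-H\log2/(\eta K)$. Together with $V^\sigma\ge V^*$, these two bounds prove the theorem. ∎

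### B.4 The proof of Proposition 1

Let each chain move from its initial state to one of two absorbing states $1,2$. The first chain uses probabilities $p=(\frac{1-\Delta}2,\frac{1+\Delta}2)$, and the second uses the reversed vector $q$. The cost is one at the pairs $12$ and $21$, and zero elsewhere. Then $U_k=Hc$ at absorbing pairs, and $V^*=\gamma H\Delta$ at the initial pair.

If $\pi_k$ converged, Lemma 1 would give a cycle with $\pi^X=\pi^Y$. On charged entries, (6) would then read $f(i)=g(j)=\gamma Hc(ij)$. Every valid plan charges $21$, so $f(2)=\gamma H$. Also $g(2)\ge0$, contradicting $f(2)+g(2)\le0$.

For the second claim, write $\pi_{k+1}(ij)=a_ib_je^{-\eta\gamma Hk\,c(ij)}$ at the initial pair, starting from $a=p$ and $b=q$. Let $r=(1+\Delta)/(1-\Delta)$. For some $\epsilon\in(0,1)$, a row step sets

$$\frac{a_2}{a_1}=r\,\frac{b_1+\epsilon b_2}{\epsilon b_1+b_2}.$$

This lies in $[1,rb_1/b_2]$ when $b_1\ge b_2$. The column step is symmetric, so $a_2/a_1\le r^{K+1}$ after $K$ steps. Since $a_ib_i\le1$,

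$$\eta K\overline U_K=\langle p,\log a\rangle+\langle q,\log b\rangle+O(1)\le\Delta\log\frac{a_2}{a_1}+O(1).$$

As $\log r\le3\Delta$, we obtain $\limsup_K\overline U_K\le3\Delta^2/\eta<\gamma H\Delta$. ∎

## C The proof of Theorem 2

We first show that the iterates eventually stay near one optimal plan. We then put the dynamics near that plan in a simple form, and finally prove convergence for systems of that form. Constants may depend on the instance, but not on $\eta\le\eta_0$.

### C.1 Localization

Let $E_s$ be the set of entries charged by some minimizer in (1). By strict complementarity, there are optimal dual potentials $f_s^*,g_s^*$ whose slack

$$\rho_s(ij)=\gamma V^*(ij)-f_s^*(i)-g_s^*(j)\ge0$$

vanishes exactly on $E_s$. They satisfy $V^*=c+\langle p,f^*\rangle+\langle q,g^*\rangle$. We call the connected components of the bipartite graph $E_s$ *blocks*. The rows and the columns of a block $B$ have the same total mass, denoted $m(B)$.

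Let $R^\circ$ be the unique solution of the contracting equation

$$R^\circ(s)=\min\big\{\gamma\langle\sigma_s,R^\circ\rangle+\mathrm{KL}(\sigma_s\|\pi_{1,s}):\ \sigma\text{ valid},\ \operatorname{supp}\sigma_s\subseteq E_s\big\}.$$

Some coupling is positive on all of $E_s$, and hence so is the minimizer $\sigma_s^\circ$. It is therefore the restriction to $E_s$ of a matrix

$$\hat\sigma_s(ij)=\pi_{1,s}(ij)\,e^{-\gamma R^\circ(ij)+a_s^\circ(i)-b_s^\circ(j)},$$

and $R^\circ=\langle p,a^\circ\rangle-\langle q,b^\circ\rangle$.

Let $F_k$ and $G_k$ be the sums of the row and column potentials used in the first $k$ steps. Define

$$a_k=\eta(F_k-kf^*)-a^\circ,\qquad b_k=-\eta(G_k-kg^*)-b^\circ,\qquad R_k=\eta k(\overline U_k-V^*)-R^\circ.$$

With $\hat\sigma_k=\hat\sigma e^{-\eta k\rho}$, substitution gives

$$\pi_{k+1}(ij)=\hat\sigma_k(ij)\,e^{-\gamma R_k(ij)+a_k(i)-b_k(j)},\qquad R_k=\langle p,a_k\rangle-\langle q,b_k\rangle. \tag{10}$$

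In particular, every valid $\sigma$ satisfies

$$\big\langle\sigma_s,\log(\pi_{k+1,s}/\hat\sigma_{k,s})\big\rangle=R_k(s)-\gamma\langle\sigma_s,R_k\rangle. \tag{11}$$

For $\sigma=\sigma^\circ$, the left side is $-\mathrm{KL}(\sigma_s^\circ\|\pi_{k+1,s})$, so $R_k\le0$. For the plan in (9), the left side is at least $-O(\eta)-\log\|\hat\sigma_{k,s}\|_1$, and $\hat\sigma_k\to\sigma^\circ$. Hence $\limsup_k\|R_k\|_\infty=O(\eta)$. Using (11) with $\sigma^\circ$ once more, Pinsker's inequality gives

$$\limsup_k\|\pi_k-\sigma^\circ\|_1=O(\sqrt\eta). \tag{12}$$

### C.2 The dynamics near the optimum

Write $b_{2n}=z_n+u_n$, where $z_n$ is constant on each block and $u_n$ has $q$-mean zero on each block. View each entry $e\notin E_s$ as a directed edge from the block of its row to the block of its column, allowing loops. Let $(\nabla z)(e)$ be the value of $z$ at the tail minus its value at the head. Let $\nabla^*$ be the adjoint of $\nabla$ when blocks are weighted by $m$. On the edges, put

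$$w_n=\hat\sigma\exp(\nabla z_n-2n\eta\rho). \tag{13}$$

By (10) and (12), eventually $a_k(i)-b_k(j)=O(\sqrt\eta)$ on $E_s$. As blocks are connected, both $a_{2n}$ and $b_{2n}$ are then within $O(\sqrt\eta)$ of $z_n$. It follows that

$$\limsup_n\big(\|u_n\|+\|w_n\|_1\big)=O(\sqrt\eta), \tag{14}$$

where $\|u\|^2=\sum_s\langle q_s,u_s^2\rangle$.

In the coordinates (10), a row step adds $\eta g^*$ to $b$ and solves for $a,R$. A column step subtracts $\eta f^*$ from $a$ and solves for $b,R$. Subtracting $z_n$ from both $a$ and $b$ leaves $R$ unchanged, and it replaces $\hat\sigma_{2n}$ by the matrix equal to $\sigma^\circ$ on $E_s$ and to $w_n$ elsewhere. By the implicit function theorem, therefore,

$$u_{n+1}=\Phi(u_n,w_n,\eta),\qquad z_{n+1}=z_n+\Psi(u_n,w_n,\eta), \tag{15}$$

where $\Phi$ and $\Psi$ are smooth near the origin and vanish there. The next two plans are also smooth functions of $(u_n,w_n,\eta)$.

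We compute the derivatives in $(u,w)$ at the origin. To first order, the next two plans are

$$\sigma^\circ(1-\gamma R+a-u)+w\qquad\text{and}\qquad\sigma^\circ(1-\gamma R'+a-\Phi-\Psi)+w.$$

Both have total mass one. Thus $R$ and $R'$ solve the same equation $R(s)=\gamma\langle\sigma_s^\circ,R\rangle-\sum_e w_s(e)$, and $R=R'$. Now sum the row constraints of the first plan over a block, do the same for the column constraints of the second, and subtract. To first order, this gives $\Psi=-\nabla^*w$. Hence

$$\Psi=-\nabla^*w+h(u,w,\eta),\qquad h(0)=0,\qquad\partial_{u,w}h(0)=0.$$

When $w=0$ we have $R=0$, and the linearized step consists of two conditional expectations under $\sigma^\circ$. Since blocks are connected and $u$ has block means zero, $\|\partial_u\Phi(0)\|<1$.

### C.3 Convergence

Consider the convex set

$$\mathcal B=\{(u,w):\ \|u\|\le C_1r,\ w\ge0,\ \|w\|_1\le r\},$$

and let $\eta\le r^2$. Near the origin, there are constants $\lambda,C>0$ for which differences satisfy

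$$\|\delta\Phi\|\le(1-\lambda)\|\delta u\|+C\|\delta w\|_1, \tag{16}$$

and $\|\Phi(0,0,\eta)\|\le C\eta$. Taking $C_1=2C/\lambda$ ensures $\|\Phi\|\le C_1r$ on $\mathcal B$. The Lipschitz constant of $h$ on $\mathcal B$ tends to zero with $r$, and $\|h\|=o(r)$ there. We fix $r$ small enough for the arguments below. By (14), for all small $\eta$ the trajectory eventually stays in $\mathcal B$.

**Step 1: a decreasing norm.** Define the seminorm

$$\mathsf G(z)=\frac12\sum_s\ \sum_{B,B'\text{ blocks at }s}m(B)m(B')\,|z(B)-z(B')|.$$

We claim that every diagonal matrix $W$ with entries in $[0,r]$ satisfies

$$\mathsf G(z-\nabla^*W\nabla z)\le\mathsf G(z)-\alpha\|W\nabla z\|_1. \tag{17}$$

We may work at a single pair $s$. Both terms on the right are integrals over the level sets of $z$, and the left side is a seminorm that vanishes on constants. It therefore suffices to take $z=\mathbf 1_S$.

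Let $F=\|W\nabla\mathbf 1_S\|_1$ and $\phi=\mathbf 1_S-\nabla^*W\nabla\mathbf 1_S$. For small $r$, the vector $\phi$ lies in $[\frac12,1]$ on $S$ and in $[0,\frac12]$ elsewhere. Moreover,

$$\sum_{B\in S}m(B)(1-\phi(B))=\sum_{B\notin S}m(B)\phi(B)=F.$$

Thus $\langle m,\phi\rangle=m(S)$ and $\sum_B m(B)\phi(B)(1-\phi(B))\ge F$. The left side of (7) is exactly $\mathsf G(\phi)$, and $m\ge\alpha$. This proves (17).

Now take two points of $\mathcal B$ whose difference satisfies $\delta w=W\nabla\delta z+\xi$, for some such $W$ and some vectors $\delta z,\xi$. Set $N(\delta u,\delta z)=\nu\|\delta u\|+\mathsf G(\delta z)$ with $\nu=\alpha/(2C)$. Add $\nu$ times (16) to (17), and absorb $\delta h$ by taking $r$ small. For some constants $\lambda',C'>0$, we obtain

$$N(\delta\Phi,\delta z+\delta\Psi)\le N(\delta u,\delta z)-\lambda'\big(\|\delta u\|+\|\delta w\|_1\big)+C'\|\xi\|_1. \tag{18}$$

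**Step 2: an almost invariant half-line.** For an integer $t\ge1$ and a block vector $v$, write $w^v=\hat\sigma e^{t(\nabla v-2\eta\rho)}$. Given $(u,w)\in\mathcal B$, let $v$ be the unique minimizer of

$$\tfrac12\|v-h(u,w,\eta)\|_m^2+\tfrac1t\|w^v\|_1.$$

It depends continuously on $(u,w)$ and satisfies $v=h-\nabla^*w^v$. Comparison with $v=0$ gives $\|\nabla^*w^v\|_m\le\|h\|_m+O(t^{-1/2})$.

Decompose $w^v$ into an acyclic flow and a bounded number of flows around directed cycles. The acyclic flow has norm $O(\|\nabla^*w^v\|_m)$. Around a directed cycle $\nabla v$ sums to zero, so some edge has $w^v=O(e^{-2t\eta\min_e\rho(e)})$. The cyclic flows thus vanish as $t\to\infty$. Since $\|h\|=o(r)$, we get $\|w^v\|_1\le r$ for all large $t$.

Brouwer's theorem now applies to the map $(u,w)\mapsto(\Phi,w^v)$ on $\mathcal B$. It gives $(u^t,w^t)\in\mathcal B$ and $v^t$ with

$$u^t=\Phi(u^t,w^t,\eta),\qquad v^t=\Psi(u^t,w^t,\eta),\qquad w^t=\hat\sigma e^{t(\nabla v^t-2\eta\rho)}.$$

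Along a subsequence these converge to $(u^*,w^*,v^*)$. Because $w^t$ is bounded, $\rho^*=2\eta\rho-\nabla v^*$ is nonnegative. Also, $w^*$ vanishes wherever $\rho^*>0$.

For $n\ge t$, put $z_n'=tv^t+(n-t)v^*$. The vector associated with $z'_n$ by (13) is $w_n'=w^te^{-(n-t)\rho^*}$. It satisfies $(u^*,w_n')\in\mathcal B$ and $|w_n'-w^*|\le|w^t-w^*|$. Hence $(u^*,z_n')$ obeys (15) with an error of at most $\epsilon_t$ per step in the seminorm $N$, where $\epsilon_t\to0$ along the subsequence.

By the mean value theorem, $w_n-w_n'=W\nabla(z_n-z_n')$ for a diagonal $W$ with entries in $[0,r]$. Inequality (18) with $\xi=0$ therefore gives $\limsup_n\mathsf G(z_n-z_n')/n\le\epsilon_t$. Letting $t\to\infty$ shows that $\nabla z_n/n\to\nabla v^*$. By (13), $w_n$ decays geometrically on every edge with $\rho^*>0$.

**Step 3: comparing consecutive iterates.** Take

$$\delta u=u_{n+1}-u_n,\qquad\delta w=w_{n+1}-w_n,\qquad\delta z=z_{n+1}-z_n-v^*.$$

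On edges with $\rho^*=0$ we have $w_{n+1}=w_ne^{\nabla\delta z}$, so $\delta w=W\nabla\delta z$ there. On the other edges, put $W=0$ and $\xi=\delta w$. By Step 2, these errors are summable over $n$.

Summing (18) shows that the increments of $(u_n,w_n)$ are summable. Hence the odd and even plans converge, and their limits form a cycle by Lemma 1. The values $U_k$ then converge along each parity, and Theorem 1 forces the mean of the two limits to be $V^*$.

Under the additional assumption of Theorem 2, each pair has a single block, so $\nabla=0$. Then $w_n\to0$ geometrically by (13), and $u_n$ converges geometrically by (16). The same holds for the plans and the values. ∎

## D The proofs of Theorems 3 and 4

### D.1 A comparison lemma

We first study (6) at a single state pair, treating the costs as given.

**Lemma 4.** *Consider two solutions of (6) with the same marginals, for costs $(C^X,C^Y)$ and $(\tilde C^X,\tilde C^Y)$. Suppose that both are supported on a forest $F$, and that $C^X+C^Y=\tilde C^X+\tilde C^Y$ on $F$. Then*

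$$\|\tilde f-f\|_\infty\le\max_F|\tilde C^X-C^X|.$$

*If the two pairs of costs agree on $F$, the solutions coincide.*

*Proof.* Suppose that $t=\max(\tilde f-f)$ exceeds $\max_F(\tilde C^X-C^X)$. Let $A$ be the set of rows attaining $t$, and let $B=\{j:g(j)-\tilde g(j)\ge t\}$. By the second line of (6), an entry charged by the first solution with its row in $A$ has its column in $B$. Similarly, an entry charged by the second solution with its column in $B$ has its row in $A$.

Every row in $A$ has an entry with $\pi^X>0$ and $\tilde\pi^X\le\pi^X$. Since $\tilde f-\tilde C^X>f-C^X$ at that entry, it satisfies $\tilde\pi^Y<\pi^Y$. Every column in $B$ has an entry with $\tilde\pi^Y>0$ and $\tilde\pi^Y\ge\pi^Y$. These are $|A|+|B|$ distinct edges of $F$ within $A\times B$, which is impossible in a forest. Exchanging the two solutions gives the bound.

If the costs agree, then $\tilde f=f$. The formula $g(j)=\min_{i:ij\in F}(C^X(ij)+C^Y(ij)-f(i))$ determines $g$. The factor relating $\pi^X$ to $\pi^Y$ is now known on each edge, so the marginals determine both plans by successive removal of leaves. ∎

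### D.2 The construction

In this section constants depend only on $\eta$ and $\gamma$. Let $M$ be a stochastic matrix on a finite set of *gates*, with smallest positive entry $M_{\min}$. For $a\ge1$ and an integer $L\ge\max\{3,2a\}$, put $t=1+a/L^2$. On $\{1,\dots,L\}$, define probability vectors $\mu_i\propto t^i$ and $\nu_i\propto t^{-i}$. Set

$$\ell_i=\frac1\eta\log\frac{\mu_i}{\nu_i},\qquad\beta=\ell_{i+1}-\ell_i=\frac{2\log t}\eta,\qquad\Gamma=\sum_i i(\mu_i-\nu_i).$$

For $|\tau|\le\log t$, the law proportional to $e^{\tau i}$ has all masses at least $1/(2L)$. Its variance is therefore at least $(L^2-1)/24$. Integrating this variance over $\tau$ gives $\Gamma\ge a/32$.

The states of both chains are triples $(h,b,i)$, consisting of a gate, a color in $\{0,1\}$ and an index. The transitions are

$$\begin{aligned}\mathcal X:\quad(h,b,i)&\to(h',\,i\bmod2,\,i')&&\text{with probability }M(h,h')\mu_{i'},\\ \mathcal Y:\quad(h,b,j)&\to(h',\,(j-1)\bmod2,\,j')&&\text{with probability }M(h,h')\nu_{j'}.\end{aligned}$$

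A pair is *aligned* if its two gates agree. Choose thresholds $\theta_h\in[-\beta/2,\bar\theta]$, where $\bar\theta>0$. There are three kinds of pairs.

- A *diagonal pair* is aligned and has $j=i$. Its cost is $1/L$.
- A *link* of gate $h$ is aligned, has equal colors and has $j=i+1$. Its cost is $1/L-(\beta/2+\theta_h)/\gamma$.
- Every other pair is *expensive* and has cost one.

Call an aligned pair *open* if its successor pairs have equal colors, and *closed* otherwise. Links are open and diagonal pairs are closed. At a closed pair, the inexpensive entries form a diagonal. At an open pair, they form one path of alternating diagonal pairs and links for each successor gate.

**Lemma 5.** *Let $L$ exceed a suitable polynomial in $a$ and $\log(1/M_{\min})$, and let $\bar\theta\le2^{-CL}$ for a suitable constant $C$. Then $c\in[0,1]$, and every cycle has the following properties.*

1. *At aligned pairs, the inequality in (6) is strict on expensive entries.*
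2. *On all diagonal pairs, $C^X=C^Y=C_0$, where $C_0$ does not depend on the cycle. At open pairs, the solution of (6) depends only on the gate.*
3. *Define $y_h$ by $C^X+C^Y=2C_0-\beta-2y_h$ on the links of gate $h$. Then*
$$y=\theta-\gamma\Gamma My^+. \tag{19}$$
*If $y_h>0$, every entry on a path of gate $h$ is charged.*

*Proof.* The range of $c$ follows from $\beta=O(a/L^2)$.

**Step 1: expensive entries.** Couple the chains by keeping their gates equal and coupling their indices maximally. This shows that $V^*=O(a/L)$ on diagonal pairs.

Fix an aligned pair, and index both its rows and its columns by $(h,i)$. Its marginals satisfy $t^{-L}\le p/q\le t^L$. By Lemma 1, $f(h,i)+g(h,i)\le\epsilon$ for some $\epsilon=O(a/L)$.

Let $\tau\ge\gamma/4$, and view $\{f>\tau+\epsilon\}$ as a set of columns. On this set $g<-\tau$. Charged entries have $f+g\ge0$, so every charged entry in these columns has its row in $\{f>\tau\}$. It also satisfies $\pi^X=\pi^Ye^{\eta(C^Y-g)}\ge e^{\eta\tau}\pi^Y$. For large $L$, therefore,

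$$p(f>\tau)\ge e^{\eta\gamma/4}t^{-L}\,p(f>\tau+\epsilon)\ge e^{\eta\gamma/8}\,p(f>\tau+\epsilon).$$

Iterating gives $p(f>\gamma/2)\le e^{-\Omega(L/a)}$. For large $L$ this is below $M_{\min}/(2L)$, which is a lower bound on every atom of $p$. Hence $f\le\gamma/2$, and symmetrically $g\le\gamma/2$. Expensive entries have $C^X+C^Y\ge2\gamma$, which proves part 1.

**Step 2: dependence on the gate alone.** At a closed pair only diagonal entries are charged, so $f=C^X+\ell$ and $g=C^Y-\ell$ along the diagonal. These entries are themselves closed pairs. Also $\langle\mu,\ell\rangle=-\langle\nu,\ell\rangle$, because $\nu$ is the reversal of $\mu$. By contraction, $U^X-c$ and $U^Y-c$ equal the same constant on all closed pairs, namely

$$Z=H\big(\gamma/L+\langle\mu,\ell\rangle\big).$$

We set $C_0=\gamma(1/L+Z)$, so that $Z=C_0+\langle\mu,\ell\rangle$.

Open pairs with the same gate and the same successor color face identical local problems. By Lemma 4, they have the same solution. The successor color of a link is determined by its index, so the values at a link do not depend on its own color. The local problems for the two successor colors thus agree on all inexpensive entries. A second application of Lemma 4 proves part 2.

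**Step 3: one path.** Fix an open pair of gate $h_0$ and its path of gate $h$. Normalize the marginals on this path to $\mu$ and $\nu$, and write

$$f(h,i)=C_0+\ell_i+\phi_i,\qquad g(h,i)=C_0-\ell_i+\psi_i.$$

The inequalities in (6) become

$$\phi_i+\psi_i\le0,\qquad\phi_i+\psi_{i+1}\le-2y_h,$$

and on the diagonal $\pi^X(ii)=\pi^Y(ii)(\mu_i/\nu_i)e^{\eta\phi_i}$. Define the *output* of the path as $o_h=(\langle\mu,\phi\rangle+\langle\nu,\psi\rangle)/2$. It does not depend on $h_0$, by Lemma 4. At the open pair we have $U^{\rm mid}-c=Z+\sum_hM(h_0,h)o_h$. Applying this to a link gives

$$y_{h_0}=\theta_{h_0}-\gamma\sum_hM(h_0,h)o_h. \tag{20}$$

If $y_h\le0$, the diagonal plans with $\phi=\psi=0$ solve the problem on the path. By uniqueness, $o_h=0$.

Suppose that $y_h>0$. If a link $(i,i+1)$ were uncharged, the marginal of row $i$ would force $\phi_i\ge0$, and that of column $i+1$ would force $\psi_{i+1}\ge0$. This would violate the inequality on the link. So all links are charged, and

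$$\phi_{i+1}-\phi_i=2y_h+(\phi_{i+1}+\psi_{i+1})\le2y_h, \tag{21}$$

with equality if $(i+1,i+1)$ is charged.

If that diagonal entry is uncharged, then $i+1<L$. The ratio $\pi^X/\pi^Y$ is then at most $\mu_i/\nu_{i+1}$ on the link $(i,i+1)$, and at least $\mu_{i+1}/\nu_{i+2}=t^2\mu_i/\nu_{i+1}$ on the next link. Both links have the same $C^X$, so $f(h,i+1)-f(h,i)\ge\beta$. In either case, $\phi_{i+1}\ge\phi_i$.

The entry $(1,1)$ is charged, so (21) now gives $\phi+\psi\ge-2y_h$ at every index. Since $\mu$ stochastically dominates $\nu$,

$$2o_h=\langle\mu-\nu,\phi\rangle+\langle\nu,\phi+\psi\rangle\ge-2y_h.$$

By (20), $\max y\le\bar\theta+\gamma\max y^+$. Hence $y\le H\bar\theta$.

**Step 4: all diagonal entries are charged.** Continue with $y_h>0$. The entry $(1,1)$ carries all of column $1$ and at most all of row $1$, so $\phi_1\le0$. Similarly $\phi_L\ge0$. Therefore $|\phi_i|\le2Ly_h$ for all $i$.

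For $i<L$, let $x_i=\pi^X(i,i+1)$, with the convention that the nonexistent link $(0,1)$ has zero mass. The marginal constraints give

$$x_i=\mu_i-\frac{\mu_i}{\nu_i}e^{\eta\phi_i}\big(\nu_i-\pi^Y(i-1,i)\big)\le2\eta Ly_h+e^{\eta(\beta+2y_h+2H)}x_{i-1},$$

where we used $C^X\le2H$ from Lemma 1. Thus $x_i\le2^{O(L)}\bar\theta<\mu_i$ when $C$ is large enough, and every diagonal entry is charged. It follows that $\psi=-\phi$ and $\phi_{i+1}-\phi_i=2y_h$, so $o_h=\Gamma y_h$. Substituting $o=\Gamma y^+$ into (20) proves part 3. ∎

### D.3 The proof of Theorem 3

After an affine change of payoffs, the game has an $n\times n$ loss matrix $B$ with entries in $[1,2]$. Take $a=\lceil64n/\gamma\rceil$, so that $\gamma\Gamma\ge2n$. For gates $h,h'\in\{1,\dots,n\}$, set

$$M(h,h')=\frac{(B-I)(h,h')}{\gamma\Gamma},\qquad\theta_h=\bar\theta.$$

Send the remaining mass to an absorbing gate $0$ with $\theta_0=-\beta/2$.

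Since $\Gamma\le L$, the requirement of Lemma 5 is met by an $L$ polynomial in the input size. Choose $\bar\theta\in[2^{-CL-1},2^{-CL}]$ so that $\beta/2+\bar\theta$ is a dyadic rational with $O(L)$ bits. The instance is then rational and can be constructed in polynomial time.

For any cycle, the vector $y$ can be read from the center:

$$y_h=\gamma\big(U^{\rm mid}(\text{diagonal pair})-U^{\rm mid}(\text{link of gate }h)\big)-\beta/2.$$

Equation (19) gives $y_0<0$. On the other gates, it gives

$$By^+=\bar\theta\mathbf 1+(y^+-y).$$

Thus $By^+\ge\bar\theta\mathbf 1$, with equality on the support of $y^+$. In particular $\|y^+\|_1\ge\bar\theta/2$, and $y^+/\|y^+\|_1$ is a symmetric Nash equilibrium.

Polynomially many bits of the center therefore give an equilibrium with exponentially small error. Finding an equilibrium of a bimatrix game with inverse-polynomial error is PPAD-hard (Chen, Deng and Teng, 2009). The standard symmetrization transfers this hardness to symmetric equilibria of symmetric games. ∎

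### D.4 The proof of Theorem 4

Let the gates be $\mathbb Z_J$ with $J$ odd, let $M$ be the cyclic shift, and set every $\theta_h=\bar\theta$. Choose $a$ so that $G=\gamma\Gamma>1$. The parameters $a,L,\bar\theta$ do not depend on $J$. All successors of aligned pairs are now aligned, so SVI runs autonomously on these pairs. We restrict attention to them, and Lemmas 1 and 5 apply unchanged.

**Step 1: the cycle is unique.** By (19), $y_h^+=(\bar\theta-Gy_{h+1}^+)^+$. An odd iterate of a nonincreasing map has at most one fixed point. Hence $y_h=\bar\theta/(1+G)>0$ for every $h$.

Any two cycles thus have the same sums $C^X+C^Y$ on inexpensive entries. Lemma 4 gives $\|\tilde U^X-U^X\|_\infty\le\gamma\|\tilde U^X-U^X\|_\infty$, so the cycles coincide. In particular, the cycle consists of $J$ copies of the cycle for $J=1$. Its charged entries are exactly the inexpensive ones.

**Step 2: linearization.** The two-step map $\Theta$ extends analytically to a neighborhood of $\pi^Y$ in the affine space of column-exact arrays. Put $r=e^{\eta(f-C^X)}$ and $r'=e^{\eta(g-C^Y)}$. The derivative $\delta\pi^Y\mapsto\delta\pi_+^Y$ is given by

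$$\begin{aligned}\delta\pi^X&=r\,\delta\pi^Y+\eta\pi^X(\delta f-\delta C^X),\\ \delta\pi_+^Y&=r'\,\delta\pi^X+\eta\pi^Y(\delta g-\delta C^Y).\end{aligned} \tag{22}$$

Here $\delta\pi^X$ has zero row sums, $\delta\pi^Y$ and $\delta\pi_+^Y$ have zero column sums, and $\delta C=\gamma\,\delta U$ with $\delta U=(\langle p,\delta f\rangle,\langle q,\delta g\rangle)$.

Consider perturbations proportional to $\omega^h$ at gate $h$, where $\omega^J=1$. For these, (22) reduces to the system for $J=1$ with $\delta C=\gamma\omega\,\delta U$. Call the resulting matrix $T(\omega)$. Solving this system only requires inverting $I-\gamma\omega P$ for stochastic matrices $P$. Thus $T$ is holomorphic on $|\omega|<1/\gamma$, and it does not depend on $J$.

**Step 3: $T(0)$ does not have eigenvalue one.** Suppose that $\delta\pi_+^Y=\delta\pi^Y$. On uncharged entries $rr'<1$, so both perturbations vanish there. On charged entries, (22) gives

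$$\delta f(i)+\delta g(j)=\delta C^X(ij)+\delta C^Y(ij). \tag{23}$$

If $\delta C=0$, then on each tree of charged entries $\delta f=\tau=-\delta g$ for a constant $\tau$. Choose positive weights with $u_ir(ij)=v_j$ on the edges of the tree. Multiply the first line of (22) by $u_i$ and sum over the tree. The zero row and column sums leave

$$0=\eta\tau\sum_{ij}u_i\pi^X(ij),$$

so $\tau=0$. Removing leaves one at a time then gives $\delta\pi^Y=0$.

**Step 4: $T(-1/G)$ has eigenvalue one.** Prescribe an input $\zeta=(\zeta^X,\zeta^Y)$ and set $\delta C=\gamma\zeta$. By Step 3, the system for $J=1$ has a unique solution with $\delta\pi_+^Y=\delta\pi^Y$. Denote its value perturbation $\delta U$ by $\Lambda\zeta$.

Consider inputs that vanish on closed pairs and whose two components are each constant on open pairs. This two-dimensional space is invariant under $\Lambda$. Indeed, closed pairs charge only closed pairs, and all open pairs have the same system on their charged entries.

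At an open pair, (23) gives $\delta g(i)=-\delta f(i)$ and $\delta f(i+1)-\delta f(i)=-\gamma(\zeta^X+\zeta^Y)$. Therefore

$$\delta U^X+\delta U^Y=\langle\mu-\nu,\delta f\rangle=-G(\zeta^X+\zeta^Y).$$

So $-G$ is an eigenvalue of $\Lambda$. For a corresponding eigenvector $\zeta$, the solution satisfies $\delta C=\gamma\omega\,\delta U$ with $\omega=-1/G$. Its component $\delta\pi^Y$ is thus fixed by $T(-1/G)$. This component is nonzero, since otherwise unique solvability in Step 2 would force $\delta U=0$.

**Step 5: instability.** The function $\omega\mapsto\det(I-T(\omega))$ is not identically zero, and it vanishes at $-1/G$, inside the unit disc. By Hurwitz's theorem, $\det(\lambda I-T(\omega))$ also has a zero in the disc for some $\lambda>1$.

The spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). By the maximum principle and continuity, it therefore exceeds one on an open arc of the unit circle. Choose $J$ odd and large enough that this arc contains a $J$-th root of unity. The derivative of $\Theta$ at the cycle then has an eigenvalue of modulus greater than one.

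Split the tangent space into the unstable subspace $E^u\ne\{0\}$ and its spectral complement. In suitable norms, the derivative expands $E^u$ by at least $\lambda_2$ and has norm at most $\lambda_1$ on the complement, where $1<\lambda_1<\lambda_2$.

Let $S$ be the set of points whose orbits remain in a sufficiently small closed ball around $\pi^Y$. Suppose that two points of $S$ differ by a nonzero vector of $E^u$. Along their orbits, the $E^u$-component of the difference remains dominant and grows geometrically, which is impossible inside the ball. So the closed set $S$ meets each translate of $E^u$ at most once. By Fubini's theorem, $S$ is null.

**Step 6: preimages of null sets are null.** The row step maps positive column-exact plans analytically to positive row-exact plans, and these two sets have equal dimension. A vector in the kernel of its derivative at $\pi$ has the form $\delta\pi=\eta\pi(\gamma\,\delta U-\delta f)$, where $\delta U(s)=\langle p_s,\delta f_s\rangle$. Its column sums vanish, so

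$$\sum_i\pi_s(ij)\big(\gamma\,\delta U(ij)-\delta f_s(i)\big)=0\quad\text{for all }s,j.$$

This is a square linear system for $\delta f$, whose determinant is a polynomial in $\pi$. At $\pi_s=\operatorname{diag}(\nu)$ it reads $\delta f_s(j)=\gamma\,\delta U(jj)$, which forces $\delta f=0$. The polynomial is therefore not identically zero on column-exact plans. Hence the row step is a local diffeomorphism outside a null set, and its preimages of null sets are null. The same argument applies to the column step.

If the odd iterates converge, then by Lemma 1 their limit is the plan $\pi^Y$ of the unique cycle. The initialization then belongs to $\bigcup_n\Theta^{-n}(S)$, which is a null set. ∎
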